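# A Short Proof that Systems with Two Variables per Inequality Can Be Solved in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aspvall and Shiloach showed how to solve a system of $m$ rational linear inequalities in $n$ variables, with at most two variables per inequality, or find it unsatisfiable. Their bounds are $O(mn^2|I|)$ arithmetic operations, where $|I|$ is the input size, and polynomial time on a Turing machine. We give a short, self-contained proof of this theorem with the same bounds. The algorithm runs Newton's method at each vertex of a graph and finishes with one Bellman–Ford computation. It is correct because an affine inequality that holds at two points holds between them. The proof uses no loop residue theorem, no duality, and no binary or parametric search. Like the original bound, ours is not strongly polynomial.

**Keywords:** linear inequalities, two variables per inequality, polynomial time, Newton's method, Bellman–Ford algorithm.

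## 1 INTRODUCTION

This paper gives a simpler proof of the main theorem of Aspvall and Shiloach [AS]. The first section states the result and compares the proof with earlier ones. The second sets up the graph on which the algorithm works, and the third fixes the machine model and the size parameters.

### 1.1 The Problem and Earlier Solutions

An instance of LI(2) is a system $S$ of $m$ inequalities

$$ax_i+bx_j\le c$$

in variables $x_1,\dots,x_n$, where $a,b,c$ are rational and may be zero. The task is to return a rational feasible vector or to report that $S$ is unsatisfiable. We prove that a deterministic algorithm does this in $O(mn^2|I|)$ time on a random access machine with uniform cost, and in polynomial time on a Turing machine (Theorems 1–3). These are Theorems 6 and 7 of [AS], including the construction of the feasible vector.

The original proof starts from Shostak's theorem [S], which characterizes unsatisfiable systems by cycles and paths in a graph. It classifies the cycles, finds two bounds for each variable by binary search, proves that these bounds determine the projections of the solution set, and then fixes the variables one at a time. Khachiyan [Kh] later obtained polynomial time for all linear systems by the ellipsoid method.

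Several strongly polynomial algorithms for LI(2) have followed. Megiddo [Me] and Cohen and Megiddo [CM] use parametric search. The algorithm of Hochbaum and Naor [HN] is usually regarded as the simplest. It combines Fourier–Motzkin elimination with binary search over the breakpoints of polygons. Each search step calls a test, attributed to Aspvall and Shiloach, that locates a number relative to the feasible range of a variable, and much of the difficulty lies in that test (see [FS, section 4.1]). Dadush, Koh, Natura and Végh [DKNV] admit the variables one by one and apply an accelerated Newton method. Karczmarz [Ka] gives a simple randomized algorithm based on parametric search. He remarks that it relies on Shostak's theorem, as do all earlier polynomial algorithms designed for LI(2).

Our proof does without that theorem and without the locating test. It never computes a lower bound on a variable of the graph, never eliminates or fixes a variable, and needs no description of the unsatisfiable systems. The structure theory is replaced by one cycle-deletion argument (Lemma 5). A second device, edge lengths proportional to bit size, controls the numbers on walks that repeat edges and gives the exact bound $O(mn^2|I|)$.

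The other ingredients are known.

- The plan of finding bounds from cycles and then propagating them is from [AS].
- The reduction in Lemma 1 is from [ERW] and [HMNT].
- Newton's method was applied to such cycle bounds by Madani [Ma], for Markov decision processes, and in [DKNV]. The estimate in Lemma 6 is Radzik's [R].
- Lemma 5 adapts the usual proof for difference constraints. A statement of the same kind is derived from Shostak's theorem in [Ka, Lemma 3.2]. Gershuni [G, Theorem 5.3] gives a related solvability criterion for monotone maps, in terms of intervals that pass all cycle tests, but no algorithm.

### 1.2 Outline of the Algorithm

Inequalities without variables can be checked directly, and variables that occur nowhere can be set to zero. So assume that there are neither, and hence that $1\le n\le 2m$.

A *literal* is one of the $2n$ symbols $\pm x_i$. After clearing denominators, write each inequality as

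$$ap+bq\le c,$$

where $p,q$ are literals, $a,b$ are positive integers, and $c$ is an integer. An inequality $ap\le c$ in one variable is written as $ap+ap\le 2c$. Introduce an independent unknown $y_p$ for each literal $p$, and replace $ap+bq\le c$ by the pair

$$ay_p-by_{-q}\le c,\qquad by_q-ay_{-p}\le c. \tag{1}$$

Call the resulting system $T$.

**Lemma 1.** *If $S$ is satisfiable, so is $T$. If $y$ solves $T$, then $x_i=(y_{x_i}-y_{-x_i})/2$ solves $S$.*

*Proof.* Given a solution of $S$, let $y_p$ be the value of the literal $p$. Conversely, the stated formula gives every literal $p$ the value $(y_p-y_{-p})/2$, so $ap+bq\le c$ is the average of the two inequalities (1). □

Let $G$ be the directed graph with the literals as vertices and with an edge $e=(u,w)$ for each inequality $ay_u-by_w\le c$ of $T$. It has $2n$ vertices and $2m$ edges, possibly including self-loops and parallel edges. The inequality of $e$ reads

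$$y_u\le f_e(y_w),\qquad\text{where } f_e(t)=(bt+c)/a.$$

For a walk $W=e_1\cdots e_k$, put $f_W=f_{e_1}\circ\cdots\circ f_{e_k}$. The empty walk at a vertex is allowed, and its map is the identity. Every $f_W$ is affine and increasing. By induction on $k$, every solution $y^*$ of $T$ satisfies

$$y^*_u\le f_W(y^*_w)\qquad\text{for every walk $W$ from $u$ to $w$.} \tag{2}$$

A *simple path* is a walk, possibly empty, that repeats no vertex. A *simple cycle at $v$* is a nonempty walk from $v$ to $v$ with no other repetition of a vertex.

The algorithm has two phases. In chapter 2 we lower a large number, separately at each vertex $v$, until it satisfies $y_v\le f_C(y_v)$ for all simple cycles $C$ at $v$. In chapter 3 we propagate these numbers along the edges once, and show that the result solves $T$ whenever $T$ is satisfiable. Chapter 4 counts the operations.

### 1.3 Representation and Complexity Measure

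Rational numbers are given as pairs of binary integers, and $|I|$ is the length of the input. Under uniform cost, an addition, subtraction, multiplication or comparison of integers takes one step [AHU].

For an edge $e$ with coefficients $a,b,c$, define

$$\sigma_e=\lceil\log_2(a+b+|c|)\rceil\ge1,\qquad\text{and let}\quad L=\sum_e\sigma_e,\qquad K=2^{3L}.$$

Clearing the denominators of one inequality increases its length by at most a constant factor, so $L=O(|I|)$. The following standard bound gives the algorithm its starting value.

**Lemma 2.** *If $T$ is satisfiable, it has a solution with all coordinates at most $K$.*

*Proof.* Choose a solution whose set of tight inequalities is maximal. Any vector satisfying these inequalities with equality is again a solution. Otherwise, moving toward it as far as feasibility allows would make one more inequality tight.

By Cramer's rule there is such a vector whose coordinates are zero or, up to sign, quotients of minors of the augmented matrix of $T$. A minor is an integer whose absolute value is at most the product of the $\ell_1$-norms of its rows, and hence at most $2^L$. □

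## 2 FINDING THE UPPER BOUNDS

We first choose a family of walks that contains all simple paths and cycles and whose maps have small coefficients. We then show how to minimize over this family, and use the minimization to find the numbers $y_v$.

### 2.1 Short Walks

A walk with few edges can still have long coefficients, since it may use one edge many times. (The size estimate in [AS, section 4.1] counts each edge only once, although the loops considered there may repeat edges.) We therefore give the edge $e$ the *length*

$$\ell_e=\lceil n\sigma_e/L\rceil\in\{1,\dots,n\},$$

and call a walk *short* if its edge lengths, counted with repetition, add up to at most $3n$.

**Lemma 3.** *All simple paths and simple cycles are short. If $W$ is short, then $f_W(t)=(b_Wt+c_W)/a_W$ for integers with $1\le a_W,b_W\le K$ and $|c_W|\le K$.*

*Proof.* A simple path or cycle has at most $2n$ edges, all distinct. Its length is therefore at most $2n+\sum_e n\sigma_e/L=3n$.

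The second claim is clear for the empty walk. For any other walk, composing the maps $f_e$ amounts to multiplying the matrices $\begin{pmatrix}b&c\\0&a\end{pmatrix}$. The sum of the absolute values of the entries of a matrix is submultiplicative, so $a_W+b_W+|c_W|\le\prod_{e\in W}2^{\sigma_e}$. Since $\sigma_e\le\ell_eL/n$, this product is at most $2^{3L}$. □

### 2.2 Propagating Bounds through $G$

Let $y$ assign a rational number or $\infty$ to each vertex, and put $f_W(\infty)=\infty$. The *value* of a walk $W$ that ends at $w$ is

$$\operatorname{val}(W)=f_W(y_w).$$

**Algorithm 1 (Propagation).** Given $y$, the algorithm finds for each vertex $u$ a short walk from $u$ of least value.

**Step 1.** [Fill the table.] For $j=0,1,\dots,3n$ and each vertex $u$, compute

$$d_j(u)=\min\Bigl(\{y_u\}\cup\{f_e(d_{j-\ell_e}(w)) : e=(u,w),\ \ell_e\le j\}\Bigr),$$

and record a term that attains the minimum.

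**Step 2.** [Return.] Return the numbers $d_{3n}(u)$. The corresponding walks can be read from the recorded terms. □

This is the Bellman–Ford recurrence. Since every $f_e$ is increasing, induction on $j$ shows that $d_j(u)$ is the least value of a walk from $u$ of length at most $j$. The algorithm takes $O(mn)$ operations.

### 2.3 Lowering a Bound by Newton's Method

**Algorithm 2 (Cycle Bound).** Given a vertex $v$, the algorithm returns a number $y_v$ or reports *unsatisfiable*.

**Step 1.** [Initialize.] Set $t\leftarrow K$.

**Step 2.** [Most violated walk.] Find a short walk $W$ from $v$ to $v$ that minimizes $f_W(t)$. To do so, run Algorithm 1 with $t$ at $v$ and $\infty$ at all other vertices.

**Step 3.** [Stop?] If $t\le f_W(t)$, return $y_v=t$. Otherwise, if $f_W$ has slope at least $1$, report *unsatisfiable*.

**Step 4.** [Update.] Set $t\leftarrow c_W/(a_W-b_W)$, the fixed point of $f_W$, and go to Step 2. □

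Each update strictly decreases $t$, and there are finitely many short walks, so the algorithm terminates.

**Lemma 4.** *Let $y^*$ be a solution of $T$ with $y^*_v\le K$. Then Algorithm 2 returns a number $y_v\ge y^*_v$, and $y_v\le f_C(y_v)$ for every simple cycle $C$ at $v$.*

*Proof.* Initially $t\ge y^*_v$. Suppose that this holds at Step 3 and that $t>f_W(t)$. The affine function $s\mapsto s-f_W(s)$ is positive at $t$ and, by (2), nonpositive at $y^*_v$. So its slope is positive and its zero is at least $y^*_v$. Hence the algorithm does not report *unsatisfiable*, and the update preserves $t\ge y^*_v$.

When the algorithm stops, $t\le f_W(t)$ holds for every short walk $W$ from $v$ to $v$. By Lemma 3 these walks include the simple cycles at $v$. □

## 3 THE LI(2)-ALGORITHM

The numbers $y_v$ were found independently of each other and need not solve $T$. The first section shows that one call of Algorithm 1 turns them into a solution, if there is one. The second assembles the algorithm.

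### 3.1 Cycles Can Be Deleted

**Lemma 5.** *Let $y^*$ be a solution of $T$. Let $y\ge y^*$ be a rational vector with $y_v\le f_C(y_v)$ for every vertex $v$ and every simple cycle $C$ at $v$. Let $z_u$ be the least value, with respect to $y$, of a short walk from $u$. Then $z$ solves $T$.*

*Proof.* For a simple cycle $C$ at $v$ we have

$$f_C(s)\ge\min(s,y_v)\qquad\text{for all } s\ge y^*_v. \tag{3}$$

Indeed, the affine inequality $f_C(s)\ge s$ holds at $y^*_v$ by (2) and at $y_v$ by assumption, so it holds between them. For $s\ge y_v$ we have $f_C(s)\ge f_C(y_v)\ge y_v$.

Let $W$ be any walk that repeats a vertex. By choosing a closest pair of repeated visits, write $W=PCQ$, where $C$ is a simple cycle at some vertex $v$. From (2) and $y\ge y^*$ we get $\operatorname{val}(Q)\ge y^*_v$. Apply (3) with $s=\operatorname{val}(Q)$, and then apply the increasing map $f_P$. This gives

$$\operatorname{val}(PCQ)\ge\min\bigl(\operatorname{val}(PQ),\operatorname{val}(P)\bigr).$$

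Both $PQ$ and $P$ start where $W$ starts and have fewer edges. Repeating the argument, we reach a simple path of value at most $\operatorname{val}(W)$. Simple paths are short, so $z_u\le\operatorname{val}(W)$ for *every* walk $W$ from $u$.

Now let $e=(u,w)$ be an edge, and let $W$ be a walk from $w$ of value $z_w$. Then $z_u\le\operatorname{val}(eW)=f_e(z_w)$, which is the inequality of $e$. □

### 3.2 Producing the Feasible Vector

**Algorithm 3 (LI(2)).** Given $S$, the algorithm returns a feasible vector or reports *unsatisfiable*.

**Step 1.** [Set up.] Construct $G$, the lengths $\ell_e$, and $K$.

**Step 2.** [Cycle bounds.] Compute $y_v$ for every vertex $v$ by Algorithm 2. If any call reports *unsatisfiable*, do the same and stop.

**Step 3.** [Propagate.] Run Algorithm 1 on $y$, and let $z$ be the result.

**Step 4.** [Check.] If $z$ solves $T$, return $x_i=(z_{x_i}-z_{-x_i})/2$ for $i=1,\dots,n$. Otherwise report *unsatisfiable*. □

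**Theorem 1.** *For every instance $S$ of LI(2), Algorithm 3 returns a rational feasible vector if $S$ is satisfiable, and reports "unsatisfiable" otherwise.*

*Proof.* The algorithm terminates, and any vector it returns is feasible by Lemma 1. Suppose that $S$ is satisfiable. By Lemmas 1 and 2, $T$ has a solution $y^*$ with all coordinates at most $K$. By Lemma 4, Step 2 produces a vector $y$ that satisfies the hypotheses of Lemma 5. So $z$ solves $T$, and Step 4 returns a vector. □

## 4 COMPLEXITY

We count arithmetic operations in the first section and bound the lengths of the numbers in the second. Neither argument assumes that $S$ is satisfiable.

### 4.1 Uniform Cost

**Lemma 6.** *Algorithm 2 makes at most $9L$ updates.*

*Proof.* Let $K=t_0>t_1>\dots>t_k$ be the successive values of $t$, with $k\ge1$. For $0\le i<k$, let $W_i$ be the walk chosen at $t_i$, and write

$$s-f_{W_i}(s)=\lambda_i(s-t_{i+1}),\qquad \delta_i=t_i-t_{i+1}.$$

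Both $\lambda_i$ and $\delta_i$ are positive. For $i+1<k$, the choice of $W_i$ gives $f_{W_i}(t_i)\le f_{W_{i+1}}(t_i)$. Therefore

$$\lambda_i\delta_i\ \ge\ \lambda_{i+1}(\delta_i+\delta_{i+1})\ \ge\ 2\lambda_{i+1}\sqrt{\delta_i\delta_{i+1}}.$$

Squaring and dividing by $\delta_i$, we get $\lambda_{i+1}^2\delta_{i+1}\le\lambda_i^2\delta_i/4$.

By Lemma 3, $\lambda_i=(a_{W_i}-b_{W_i})/a_{W_i}$ lies in $[1/K,1]$. Also, every $t_i$ is a fraction whose numerator and denominator are at most $K$ in absolute value, so $K^{-2}\le\delta_i\le2K$. Thus $K^{-4}\le\lambda_i^2\delta_i\le 2K$ for all $i$. It follows that $4^{k-1}\le2K^5=2^{15L+1}$, and so $k\le9L$. □

**Theorem 2.** *Algorithm 3 runs in $O(mn^2|I|)$ time on a random access machine with uniform cost.*

*Proof.* Step 1 takes $O(|I|+mn)$ operations, since $\sigma_e$ and $K$ can be found by repeated doubling and $\ell_e$ by counting up to $n$. By Lemma 6, Steps 2 and 3 call Algorithm 1 at most $2n(9L+1)+1$ times. Each call costs $O(mn)$, including the recovery of one walk and its coefficients. Step 4 costs $O(m)$. Finally, $L=O(|I|)$. □

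### 4.2 Bit Complexity

**Theorem 3.** *All integers computed by Algorithm 3 have $O(|I|)$ bits. The algorithm runs in $O(mn^2|I|^2)$ time on a random access machine with logarithmic cost, and in time polynomial in $|I|$ on a Turing machine.*

*Proof.* Keep fractions as pairs of integers, without reducing them. Every finite number given to Algorithm 1 is $K$ or a fixed point computed in Algorithm 2. It thus has the form $r/s$ with $|r|\le K$ and $1\le s\le K$. Every finite term in the recurrence of Algorithm 1 is then

$$\frac{b_Wr+c_Ws}{a_Ws}$$

for a short walk $W$. By Lemma 3 its numerator and denominator are at most $2K^2$ in absolute value. Comparisons and the final step combine only a bounded number of such integers and input coefficients at a time. So all integers have $O(|I|)$ bits.

Each operation counted in Theorem 2 therefore has logarithmic cost $O(|I|)$. The algorithm uses $O(m+n^2)$ memory cells, so a Turing machine can carry out each operation in polynomial time. □

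## 5 CONCLUSIONS

The theorem of Aspvall and Shiloach rests on two short arguments. If a system is satisfiable, upper bounds on a solution that pass the cycle tests at their own vertices yield a solution after one propagation (Lemma 5). Such bounds are found by repeatedly making the most violated short closed walk tight, which takes $O(|I|)$ steps per vertex (Lemma 6).

The step count depends on the lengths of the coefficients. We make no claim to a strongly polynomial bound, for which the algorithms of [Me], [CM], [HN] and [DKNV] remain available.
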